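# Backing Off with the Age of Changed Information: One Polling Rule Tracks Every Finite Continuous-Time Markov Source within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract—** The Age of Changed Information (AoCI) was proposed so that a destination could detect status changes promptly from its own samples. The policies derived from it still require a model of the source. We show that the model is worth only a constant factor. The source is a finite-state continuous-time Markov chain, polls are exact and instantaneous, and the cost is the time spent with a wrong estimate plus $C$ per poll. Our policy holds the last sample and polls when the AoCI reaches $Cn(n+1)$, $n=1,2,\ldots$ For every such chain and every horizon $T$, its expected cost is at most $9J_T^*+24\sqrt{CT}$, where $J_T^*$ is the cost of the best sampler and estimator that know the chain. As the transition rates become small relative to $1/C$, the factor improves to $3/2$. If the chain also has a uniform stationary distribution, it improves to $\sqrt{\pi/2}\approx1.253$. No policy achieves a smaller factor on that class with a source-independent sublinear additive term. Lastly, no finite factor is achievable in this sense over all sources when the last sample is held and the penalty is the age of synchronization or of incorrect information.

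**Index Terms—** Information freshness, Markov sources, remote estimation, universal policies, competitive analysis.

## I. Introduction

A destination that pulls readings from a sensor must decide when to ask without seeing the monitored process. The Age of Information (AoI) [1] is available to it but ignores content. The Age of Synchronization (AoS) [2] and the Age of Incorrect Information (AoII) [3] reflect content but depend on the unobserved source.

Wang, Lin, Xu, Sun and Chen [4] raised this objection and introduced the AoCI, the time since the received content last changed. Their aim was timely detection of changes from received packets alone. They minimized the AoCI plus an update cost for a slotted Markov source with uniform stationary distribution. Their policy needs the return probabilities of the source, and it carries no guarantee on how long the destination is wrong. This leaves a basic question: *can a destination that has only its samples track nearly as well as one that knows the source?* Four lines of work come closest.

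- **Known Markov sources.** Query-based sampling for binary freshness, the fraction of time with a correct estimate, is optimized in [5] for the estimator that holds the last sample. Maximum a posteriori (MAP) estimation and state-dependent sampling can do significantly better [6]. Pull-based AoII minimization is treated in [7], [8]. These policies are computed from the model.
- **Unknown Markov sources.** Kriouile and Assaad [9] obtain logarithmic AoII regret by estimating the source parameters. Saurav, Shroff and Liang [10] study prediction loss plus query cost in slotted time, the objective closest to ours. They show that the greedy policy has an unbounded competitive ratio even when the chain is known, and they give a learning version that converges to the greedy policy. Estimating parameters cannot give a guarantee that is uniform over chains, since a large chain need not repeat a state within the horizon.
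- **Inspection.** Barlow, Hunter and Proschan [11] and Keller [12] schedule checks for a single irreversible failure, including minimax versions. A Markov source can also leave a state and return unnoticed.
- **Web caching.** Lengthening the refresh interval of an unchanged object is an established heuristic, evaluated on traces in [13], [14]. The idea of backing off is therefore not new.

To our knowledge, no single polling policy has been shown to be within a constant factor of the informed optimum on all finite Markov sources. In this paper, we obtain one by using the AoCI as the clock of the policy, while the objective is the actual tracking error. We work in continuous time with instantaneous polls, as in [5], [6]. The contributions are as follows.

- We prove that a deterministic rule with one counter is $9$-competitive on every finite-state chain, with additive term $24\sqrt{CT}$. No reversibility, irreducibility, or bound on the rates or the number of states is assumed. The benchmark may use any estimator. The proof also shows that return probabilities and occupation times determine the optimal cost up to constants.
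- We study two cases of slowly varying sources. Without further assumptions, the limiting ratio of the rule is exactly $3/2$. Under the uniform stationary distribution assumed in [4], it is $\sqrt{\pi/2}$, and this is optimal among all policies, including randomized and learning ones.
- We prove that no such guarantee over all sources exists for the AoS or the AoII.

Section II gives the model. Section III presents the policy and the main theorem. Section IV treats the two special cases, Section V the age penalties, and Section VI concludes.

## II. System Overview

### A. System Model

The source $X_t$ is a right-continuous, time-homogeneous Markov chain on $\{1,\ldots,M\}$ with generator $Q$ and any initial distribution. Write $\lambda_x=-Q(x,x)$ and $\bar\lambda=\max_x\lambda_x$. The destination sees $X_0$ at time $t_0=0$. A poll at time $t$ costs $C>0$ and returns $X_t$ at once.

A *policy* chooses, at each poll time $t_j$, the next poll time $t_{j+1}\in(t_j,\infty]$ and the estimate $\hat X_t$ for $t_j\le t<t_{j+1}$. These are measurable functions of the samples so far and an independent random seed. The estimate may vary between polls. We call $[t_j,t_{j+1})$ a *gap*.

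Independent packet losses are covered if attempts are instantaneous and can be repeated at once. Suppose that an attempt costs $c$ and succeeds with probability $p_s$. A failure reveals nothing about the source, so by Wald's identity we may count only deliveries, at price $C=c/p_s$.

Continuous time matters here. A slotted source could run through a long deterministic cycle, which an informed destination tracks for free and an uninformed one cannot.

### B. Freshness Metric

The AoI $\delta_t$ is the time since the latest sample. The AoCI $\Delta_t$ is the time since the latest sample that differed from its predecessor, or since time $0$ if there is none. This is the metric of [4] with zero transmission time.

For a state $x$, define the return probability and its complement,
$$p_x(t)=\Pr(X_t=x\mid X_0=x),\qquad q_x(t)=1-p_x(t).$$
If $x$ is sampled and then held for time $t$, the expected correct and wrong times are
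$$U_x(t)=\int_0^tp_x(s)\,ds,\qquad W_x(t)=t-U_x(t).$$

### C. Problem Formulation

Let $N_T$ be the number of polls in $(0,T)$. The cost of a policy $\pi$ is
$$J_T(\pi)=\mathbb E\left[\int_0^T\mathbf 1\{\hat X_t\ne X_t\}\,dt+CN_T\right].\tag{1}$$
Let $J_T^*$ be its infimum over all policies, including those designed for the given source and horizon.

A policy is *$\rho$-competitive* on a class of sources if, for every source in the class and every $T$,
$$J_T(\pi)\le\rho J_T^*+g(T),\tag{2}$$
where $g(T)=o(T)$ does not depend on the source. Thus $g$ cannot hide a source-dependent training period. In our impossibility results, the policy may depend on $M$ and $T$, but $g$ may not depend on $M$.

## III. Universal Update Policy Design

### A. The Backoff Policy

> **Algorithm 1: AoCI backoff $\pi^\circ$**
>
> 1. Set $n=1$ and hold $X_0$ as the estimate.
> 2. Wait for time $2Cn$ and poll.
> 3. If the sample equals the estimate, increase $n$ by one. Otherwise, hold the new sample and set $n=1$.
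> 4. Return to step 2.

This policy is stationary in the state $(\Delta,\delta)$ used in [4]. It polls as soon as
$$\delta>0\quad\text{and}\quad\Delta\le\frac{\delta(\delta+2C)}{4C}.$$
For a given AoI, it therefore polls when the AoCI is *small*. The policies of [4], which minimize a different cost, poll when it is large. The reversal is forced by (2): a constant source has $J_T^*=0$, so the polling rate must vanish as the AoCI grows.

### B. Structural Analysis and Main Guarantee

Define the *holding cost* of state $x$ as
$$h_x=\inf_{D>0}\frac{C+W_x(D)}{U_x(D)}.$$
It is the least cost per unit of correct time over a gap in which $x$ is sampled and held. We first relate it to the return probability. The first two inequalities below are classical in Kingman's theory of regenerative phenomena [15].

**Lemma 1.** *For every state $x$, with subscripts omitted:*

1. *$q(s+t)\le q(s)+q(t)$ and $p(s)q(t)\le q(s+t)$. Also $tq(t)\le2W(t)$, so $W(t)/t^2$ is non-increasing.*
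2. *From any initial distribution, the expected time spent in $x$ during an interval of length $L$ is at most $U(L)$.*
3. *If $h>0$ and $h\ge h_x$, then $q(t)\le h$ for all $t\le2C/h$.*

*Proof:* See Appendix A. ∎

Every policy must pay the holding cost, truncated at a constant, whatever estimator it uses.

**Lemma 2.** *For $0<b\le1/3$,*
$$\mathbb E\int_0^T\min\{h_{X_t},b\}\,dt\le(1+b)J_T^*+C.$$

*Proof:* See Appendix B. ∎

The backoff policy pays at most a constant multiple of the same quantity. The difficulty is that the source may be in the held state at the polls and elsewhere between them. However, successive gaps test every lag $2C,4C,6C,\ldots$ in turn. The mismatch probabilities of the earlier polls therefore control what is missed inside a later gap.

**Lemma 3.** *For every source and every $T>0$,*
$$J_T(\pi^\circ)\le\frac{15}2\,\mathbb E\int_0^T\min\{h_{X_t},1/5\}\,dt+22\sqrt{CT}.$$

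*Proof:* See Appendices C and D. ∎

**Theorem 1.** *For every finite-state continuous-time Markov chain, every initial distribution and every $T>0$,*
$$J_T(\pi^\circ)\le9J_T^*+24\sqrt{CT}.$$

*Proof:* Gaps have length at least $2C$, so $J_T(\pi^\circ)\le3T/2$. This settles $T<25C$. Otherwise, combine Lemma 3 with Lemma 2 for $b=1/5$, and use $7.5C\le1.5\sqrt{CT}$. ∎

Since $J_T^*\le J_T(\pi^\circ)$, the two lemmas also locate the informed optimum without solving a decision process.

**Corollary 1.** *Let the source be irreducible with stationary distribution $\mu$, and let $\Phi=\sum_x\mu(x)\min\{h_x,1/5\}$. As $T\to\infty$, every limit point of $J_T^*/T$ lies in $[5\Phi/6,\,15\Phi/2]$.*

## IV. Special Case Study

We do not claim that the factor $9$ is tight. Exact constants can be found for *$\eta$-slow* sources, meaning $C\bar\lambda\le\eta$, as $\eta\to0$. The rates of different states may still differ by arbitrary factors.

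### A. Case 1: General Slow Sources

**Theorem 2.** *For every $\varepsilon>0$, there are $\eta>0$ and $K<\infty$ such that, for every $\eta$-slow source and every $T$,*
$$J_T(\pi^\circ)\le(3/2+\varepsilon)J_T^*+K\sqrt{CT}.$$
*For any $\eta>0$ and $\rho<3/2$, the policy $\pi^\circ$ is not $\rho$-competitive on $\eta$-slow sources.*

*Proof:* See Appendix E. ∎

The worst case is a source that makes rare, short excursions from one state. An informed destination ignores them, whereas $\pi^\circ$ restarts its counter whenever it sees one.

### B. Case 2: Slow Sources with Uniform Stationary Distribution

If the uniform distribution is stationary, no state can feed $x$ at a rate above $\lambda_x$. This excludes such short excursions, and AoCI backoff becomes optimal among uninformed policies.

**Theorem 3.** *Consider $\eta$-slow sources for which the uniform distribution is stationary.*

*(a) For every $\varepsilon>0$, there are $\eta>0$ and $K<\infty$ such that, for all these sources and every $T$,*
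$$J_T(\pi^\circ)\le\left(\sqrt{\pi/2}+\varepsilon\right)J_T^*+K\sqrt{CT}.$$

*(b) For any $\eta>0$ and $\rho<\sqrt{\pi/2}$, no policy is $\rho$-competitive on this class. This remains true for symmetric generators and for policies that know $M$ and $T$.*

*Proof:* See Appendices E and F. ∎

In this regime, ignorance of the source costs about $25.3\%$ in the worst case. Storing the whole history gives no better ratio than storing the last sample, the AoI and the AoCI.

## V. Limits for Age Penalties

The authors of [4] observed that the destination cannot compute the AoS or the AoII. We show that it cannot approximately minimize them over all sources either. In this section, all policies hold the last sample. The AoS is the time since the first source transition after the latest sample, and is zero if there is none. The AoII is the time since the estimate was last correct.

**Theorem 4.** *Replace the indicator in (1) by the AoS or by the AoII. Then no policy is $\rho$-competitive on all finite-state sources for any finite $\rho$. For the AoS, this already fails on two-state sources. For the AoII, it already fails on symmetric generators.*

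*Proof:* See Appendix G. ∎

The sources in this proof have unbounded rates, so the theorem makes no claim about slow sources.

## VI. Conclusion

Used as a backoff clock, the AoCI lets a destination track every finite continuous-time Markov source within a constant factor of the informed optimum. For slow sources with uniform stationary distribution, it attains the best possible limiting ratio, $\sqrt{\pi/2}$. The best ratio over all sources lies between $\sqrt{\pi/2}$ and $9$, and its value remains open. Transmission delays, noisy samples and unequal error weights are not covered.

## Appendix

We measure time and cost in units of $C$, so $C=1$. We write $\mathbb E_x$ for expectation given $X_0=x$, and omit state subscripts when the state is fixed.

### A. Proof of Lemma 1

The Markov property gives $p(s+t)\ge p(s)p(t)$, so $q$ is subadditive. The product $p(s)q(t)$ is the probability of being in $x$ at time $s$ and elsewhere at time $s+t$. Hence it is at most $q(s+t)$. Integrating $q(t)\le q(s)+q(t-s)$ over $s\in[0,t]$ gives $tq(t)\le2W(t)$. This proves part 1.

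Part 2 follows from the strong Markov property at the first visit to $x$ in the interval.

For part 3, first take any $D\ge t$ and integrate $p(s)q(t)\le q(s+t)$ over $s\in[0,D-t]$. This gives
$$q(t)U(D-t)\le W(D)-W(t)\le W(D)-tq(t)/2.$$
Since $U(D-t)\ge U(D)-t$,
$$q(t)\,\big(U(D)-t/2\big)\le W(D),\qquad t\le D.\tag{3}$$

By continuity, we may assume $h>h_x$. Choose $D$ with $1+W(D)<hU(D)$, and let $t\le2/h$. If $t\le D$, then $0\le W(D)<h(U(D)-t/2)$, and (3) gives $q(t)\le h$. If $t>D$, part 1 gives
$$q(t)\le\frac{2tW(D)}{D^2}\le2t\,\frac{hD-1}{D^2}\le\frac{th^2}2\le h.$$

### B. Proof of Lemma 2

Fix a policy of finite cost, and condition on its seed and its samples up to a time $t_j<T$. Put $d=\min\{t_{j+1},T\}-t_j$. Let $\mu_s$ be the conditional law of $X_{t_j+s}$. By the strong Markov property, $\mu_s$ evolves under $Q$. Every estimate errs at time $t_j+s$ with probability at least
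$$\gamma(s)=1-\max_y\mu_s(y).$$
It suffices to prove
$$\int_0^d\sum_y\mu_s(y)\min\{h_y,b\}\,ds\le1+(1+b)\int_0^d\gamma(s)\,ds,\tag{4}$$
because summing (4) over the $N_T+1$ gaps gives the lemma.

We split $[0,d]$ at the level $1/2$, in the spirit of the oscillation bounds for return probabilities in [15]. Where $\gamma\ge1/2$, the left integrand is at most $b\le(1+b)\gamma$.

Now let $I$ be a connected component of $\{s\in[0,d]:\gamma(s)<1/2\}$. Let $L$ be its length and let $\Gamma=\int_I\gamma$. By continuity, a single state $y$ has $\mu_s(y)=1-\gamma(s)>1/2$ throughout $I$. Part 2 of Lemma 1 gives
$$L-\Gamma\le U_y(L),\qquad\text{that is,}\qquad W_y(L)\le\Gamma.$$

- **Case 1: $d\notin I$.** At the right endpoint $s_1$ of $I$, we have $\mu_{s_1}(y)\le1/2$. For $0<u<L$,
$$\tfrac12\ge\mu_{s_1-u}(y)\,p_y(u)\ge1-\gamma(s_1-u)-q_y(u).$$
Integration gives $L/2\ge L-2\Gamma$, so $L\le4\Gamma$. The contribution of $I$ to the left side of (4) is at most $bL\le4b\Gamma\le(1+b)\Gamma$.

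- **Case 2: $d\in I$.** The contribution is at most
$$h_y(L-\Gamma)+b\Gamma\le h_yU_y(L)+b\Gamma\le1+W_y(L)+b\Gamma\le1+(1+b)\Gamma.$$

Case 2 occurs for at most one component, which proves (4).

### C. Two Lemmas on Runs

A *run* of $\pi^\circ$ begins at time $0$ or at a reset of the counter, and ends at the next reset. A run holding $x$ reaches its $n$th gap, of length $2n$, with probability
$$S_n=\prod_{k<n}p_x(2k).$$
Write $H_n=\sum_{k\le n}q_x(2k)$.

**Lemma 4.** *Let $0\le\beta_k\le q_x(2k)$ and $B_n=\sum_{k\le n}\beta_k$. For every $c\ge0$,*
$$S_n(B_n-c)\le e^{-c}\sum_{k\le n}S_k\beta_k.$$
*In particular, $S_n(H_n-c)\le e^{-c}$.*

*Proof:* Assume $S_n>0$, as otherwise the claim is trivial. For $k<n$, we have $S_k/S_n\ge\prod_{j=k}^{n-1}(1-\beta_j)^{-1}$. Telescoping gives
$$\frac1{S_n}\sum_{k\le n}S_k\beta_k\ge\prod_{j<n}(1-\beta_j)^{-1}-1+\beta_n\ge e^{B_{n-1}}-(1-\beta_n).$$
After multiplication by $e^{-c}$, the right side is at least $(1+B_{n-1}-c)-(1-\beta_n)=B_n-c$. The last claim uses $\sum_kS_kq_x(2k)\le1$. ∎

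Let $f$ and $\psi$ be functions of the state with $0\le f\le3/2$ and $\psi\ge0$. For a run holding $x$, define
$$a_n=1+W_x(2n)-\mathbb E_x\int_0^{2n}f(X_s)\,ds,$$
$$G_m(x)=\psi(x)+\sum_{n\le m}S_n\Big(a_n-\mathbb E_x\big[\psi(X_{2n})\mathbf 1\{X_{2n}\ne x\}\big]\Big).$$
Here $a_n$ is the cost of gap $n$ in excess of the allowance $f$, and $\psi$ is a transfer from each run to its predecessor.

**Lemma 5.** *If $G_m(x)\le ZS_m$ for all $x$ and $m\ge1$, then*
$$J_T(\pi^\circ)\le\mathbb E\int_0^Tf(X_t)\,dt+Z+\max\psi+3(\sqrt T+1).$$

*Proof:* Count in full every gap that begins before $T$, together with its closing poll. A run beginning at $s<T$ can have at most
$$m=\#\{n\ge1:s+n(n-1)<T\}$$
counted gaps. Conditional on its start, its expected excess cost, including transfers, is $G_m(x)$.

Exactly one run reaches its own $m$th gap, namely the last. Hence the expected sum of $S_m$ over runs is $1$, and the expected sum of $G_m$ is at most $Z$.

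The transfers telescope to at least $-\max\psi$. The last gap has length at most $2(\sqrt T+1)$, so the integral of $f$ beyond $T$ is at most $3(\sqrt T+1)$. ∎

We also record two bounds. Keeping only the time spent in $x$ gives
$$a_n\le1+(1+f(x))W_x(2n)-2nf(x).\tag{5}$$
Next, let $0<h<1$ with $h\ge h_x$. For $s\in[2k-2,2k]$, Lemma 1 gives $(1-h)q(s)\le p(2k-s)q(s)\le q(2k)$. Therefore
$$W_x(2n)\le\frac{2H_n}{1-h}.\tag{6}$$

### D. Proof of Lemma 3

Since $J_T(\pi^\circ)\le3T/2$, assume $T\ge25$. Let $h'_x=\max\{h_x,T^{-1/2}\}$, and call $x$ *calm* if $h'_x\le1/5$. Put $\phi=10.6$ and
$$f(x)=\min\{7.5h'_x,\,1.5\},\qquad
\psi(x)=\begin{cases}\phi\,\dfrac{1-5h'_x}{1-h'_x},&x\text{ calm},\\[4pt]0,&\text{otherwise}.\end{cases}$$
We verify the hypothesis of Lemma 5.

**Case 1: $x$ is not calm.** For every state $y$ and $0\le u\le2$,
$$\frac32-f(y)\le\frac3{2\phi}\,p_y(u)\psi(y)\le\frac3{2\phi}\,\mathbb E_y\psi(X_u).$$
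For calm $y$, this follows from $p_y(u)\ge1-h'_y$. For other $y$, the left side is zero.

Let $\beta_k=\mathbb E_x\psi(X_{2k})/\phi$. Since $\psi(x)=0$ and $\psi\le\phi$, we have $\beta_k\le q_x(2k)$. Apply the last display on each interval $[2k-2,2k]$, and use $W_x(2n)\le2n$. This gives
$$a_n\le1+2n-3n+3B_n=3\Big(B_n-\frac{n-1}3\Big).$$
By Lemma 4,
$$\sum_{n\le m}S_na_n\le\frac3{1-e^{-1/3}}\sum_{k\le m}S_k\beta_k\le\phi\sum_{k\le m}S_k\beta_k.$$
Thus $G_m(x)\le0$ for every $m$.

**Case 2: $x$ is calm.** Let $h=h'_x$ and $\nu=\lfloor1/h\rfloor$. Then $5\le\nu\le\sqrt T$ and $h(\nu+1)>1$. For $n\le\nu$, Lemma 1 and (5) give
$$a_n\le1-10hn,\qquad S_n\ge(1-1/\nu)^{\nu-1}\ge1/e.$$
If $m<\nu$, it follows that $G_m(x)\le\phi+\nu\le e(\phi+\sqrt T)S_m$.

Suppose now that $m\ge\nu$. The first $\nu$ terms satisfy
$$\sum_{n\le\nu}S_na_n\le\frac1e\sum_{n\le\nu}(1-10hn)+\sum_{n\ge1}(1-10hn)_+\le-\frac{4\nu}e+\frac1{20h}\le-1.42\nu+0.05.$$
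For $n>\nu$, (5) and (6) give $a_n\le6.25(H_n-c_n)$, where $c_n=(15hn-1)/6.25\ge2.24$. By Lemma 4 and the inequality $1/(1-e^{-y})\le1+1/y$,
$$\sum_{\nu<n\le m}S_na_n\le\frac{6.25e^{-2.24}}{1-e^{-2.4h}}\le0.67\Big(1+\frac{\nu+1}{2.4}\Big)\le0.28\nu+0.95.$$
Finally, $h>1/(\nu+1)$ implies
$$\psi(x)\le\phi\,\frac{\nu-4}\nu\le\frac{\phi\nu}{16}\le0.67\nu.$$
Adding the three bounds gives $G_m(x)\le1-0.47\nu<0$.

Lemma 5 therefore applies with $Z=e(\phi+\sqrt T)$. Since $f(x)\le7.5\min\{h_x,1/5\}+7.5T^{-1/2}$, the additive terms total at most $13.3\sqrt T+43\le22\sqrt T$.

### E. Proof of Theorems 2 and 3(a)

Let $\rho=3/2$ for general sources, and $\rho=\sqrt{\pi/2}$ for sources with uniform stationary distribution. Fix $0<\varepsilon<1$. For a state $x$ and a number $h>0$, put
$$w=(\rho+\varepsilon)h,\qquad b_n=1+(1+w)W_x(2n)-2wn.$$

**Claim.** *There is an integer $R\ge2$, depending only on $\varepsilon$, such that $\sum_{n\le m}S_nb_n\le0$ whenever $h_x\le h\le R^{-2}$ and $m\ge R/h$.*

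**The claim implies the upper bounds.** For an $\eta$-slow source, $W_x(D)\le\eta D^2/2$. Taking $D=\sqrt{2/\eta}$ gives $h_x\le2/(D-1)$. Choose $\eta$ so small that $h_x\le b:=\min\{R^{-2},\varepsilon\}$ for every $x$. We may assume $T\ge R^4$, since shorter horizons are absorbed by $K\sqrt T$.

Use Lemma 5 with $\psi=0$ and $f(x)=(\rho+\varepsilon)h$, where $h=\max\{h_x,T^{-1/2}\}$. By (5), $a_n\le b_n$, so $G_m(x)\le0$ for $m\ge R/h$.

For $m<R/h$, Lemma 1 gives $q\le Rh\le1/2$ on $[0,2R/h]$. Thus $S_m\ge4^{-R^2}$, and $b_n\le1+5R^2$ for $n\le m$. Hence $G_m(x)\le O_R(\sqrt T)S_m$. Lemmas 5 and 2 now give
$$J_T(\pi^\circ)\le(\rho+\varepsilon)(1+\varepsilon)J_T^*+O_\varepsilon(\sqrt T),$$
which suffices because $\varepsilon$ is arbitrary.

**A scaling limit.** Suppose the claim fails. Then there is a sequence of sources, states and pairs $(h,m)$ with $h_x\le h\to0$, $mh\to\infty$ and $\sum_{n\le m}S_nb_n>0$.

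Put $r_h(u)=q(2u/h)/h$. By Lemma 1,
$$r_h(u)\le\lceil u\rceil,\qquad(1-h\lceil u'\rceil)\,r_h(u)\le r_h(u')\quad\text{for }u\le u'.$$
So $r_h$ differs from its running maximum by $O(h)$ on bounded intervals. By Helly's selection theorem, a subsequence converges pointwise to a non-decreasing function $r$.

Let $A(u)=\int_0^ur$. Bounded convergence gives $W(2u/h)\to2A(u)$ locally uniformly. Monotonicity of $r$ and Lemma 1 give
$$A(u)\le ur(u)\le2A(u),\qquad A(u)/u^2\text{ is non-increasing}.\tag{7}$$
For $n=\lceil u/h\rceil$, the Riemann sum $H_{n-1}=h\sum_{k<n}r_h(kh)$ tends to $A(u)$. Its terms are $O(h)$, so $S_n\to e^{-A(u)}$.

For small $h$, (6) gives $b_n\le1+3H_n-2hn$. Apply Lemma 4 with $c=0$ if $hn<1$, and with $c=hn/3$ otherwise. In both cases $S_nb_n\le6e^{-hn/3}$. The reverse Fatou lemma, applied to $h\sum_{n\le m}S_nb_n$, yields
$$\int_0^\infty e^{-A(u)}\big(1+2A(u)-2(\rho+\varepsilon)u\big)\,du\ge0.$$
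In particular, $A$ is not identically zero. Being convex, it grows at least linearly, so the integrals below converge. We obtain a contradiction by proving
$$\int_0^\infty e^{-A}(1+2A)\,du\le2\rho\int_0^\infty ue^{-A}\,du.\tag{8}$$

**Uniform stationary distribution.** The columns of $Q$ sum to zero, so $Q(y,x)\le\lambda_x$ for $y\ne x$. The forward equation gives $q'\ge\lambda_x(1-2q)$. Hence
$$\tfrac12(1-e^{-2\lambda_xt})\le q(t)\le\lambda_xt.$$
Since $q(2/h)\le h$, we get $2\lambda_x/h^2\le1+o(1)$. Along a subsequence this ratio tends to some $\kappa\le1$, and $r(u)=\kappa u$. As $A\not\equiv0$, we have $\kappa>0$. The left side of (8) is $\sqrt{2\pi/\kappa}$ and the right side is $\sqrt{2\pi}/\kappa$, so (8) holds.

**General sources.** Choose $D$ with $1+W(D)\le(1+h)hU(D)$. Pass to a subsequence on which $hD/2\to v\in[1/2,\infty]$. With the convention $1/\infty=0$, we show that
$$2A(u)+ur(u)\Big(1-\frac{3u}{4v}\Big)\le3u\Big(1-\frac1{2v}\Big).\tag{9}$$

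If $v=\infty$, then $hU(D)\to\infty$ because $D\le(1+2h)U(D)$. So (3) gives $r\le1$, and (9) follows.

If $v<\infty$, then $1+2A(v)\le2v$. With $y=u/v$, the right side of (9) is therefore at least $3yA(v)$.

- **Case 1: $y\le1$.** Convexity gives $A(v)\ge A(u)+(v-u)r(u)$. The right side of (9) minus the left side is then at least
$$(3y-2)A(u)+(2-9y/4)\,ur(u).$$
By (7), it suffices to check $A=ur$ and $A=ur/2$. The values are $(3y/4)ur$ and $(1-3y/4)ur$, and both are non-negative.

- **Case 2: $y>1$.** By (7), $3yA(v)\ge3A(u)/y$. Also by (7), the left side of (9) is at most
$$A(u)\max\{3-3y/4,\;4-3y/2\}\le3A(u)/y.$$

This proves (9). Integration by parts gives
$$\int_0^\infty e^{-A}\,ur(u)\Big(1-\frac{3u}{4v}\Big)du=\int_0^\infty e^{-A}\Big(1-\frac{3u}{2v}\Big)du.$$
Integrating (9) against $e^{-A}$ now gives (8) with $\rho=3/2$. The claim follows.

**Tightness of $3/2$.** Let a two-state source move from state $1$ to state $2$ at rate $\xi\eta$, and back at rate $\eta$. Fix $\eta$ and let $\xi\to0$. Always estimating state $1$, without polling, has long-run cost at most $\xi$.

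Here $q_1(t)=\frac\xi{1+\xi}(1-e^{-(1+\xi)\eta t})$. A run holding state $1$ thus has expected cost $(3+o(1))/\xi$ and expected length $(2+o(1))/\xi^2$. For a run holding state $2$, both are $O(1)$. By renewal reward, the long-run cost of $\pi^\circ$ is $(3/2+o(1))\xi$.

### F. Proof of Theorem 3(b)

Suppose that a family of policies, indexed by $M$ and $T$, satisfies (2) on symmetric $\eta$-slow sources. Fix an integer $L$ and a small $\theta>0$ with $\theta L^2\le\eta$. We let $M\to\infty$, then $T\to\infty$, then $\theta\to0$, and finally $L\to\infty$. Terms written $o_\theta(1)$ vanish as $\theta\to0$ with $L$ fixed.

**The sources.** For suitable $M$, partition the states uniformly at random into $L$ classes, with class $i$ of size proportional to $i^{-2}$. Put $\ell(x)=\theta i^2$ on class $i$, and
$$Q(x,y)=\frac{\ell(x)\ell(y)}{\sum_{y'}\ell(y')},\qquad y\ne x.$$
This generator is symmetric and $\eta$-slow. At rate $\ell(x)$, the state is redrawn from the law proportional to $\ell$, under which all classes are equally likely. Draw $X_0$ from that law too. The redraws form a renewal process whose intervals have survival function
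$$F(t)=\frac1L\sum_{i\le L}e^{-\theta i^2t}$$
and mean $\tau=\int_0^\infty F$.

**The informed cost.** After seeing a state of class $i$, hold it for time $D_i=\sqrt{2/(\theta i^2)}$. Such a gap has expected cost at most $2$, and expected time at least $D_i-1$ in class $i$. Charge its cost to that time. The long-run fraction of time in class $i$ is $1/(L\tau\theta i^2)$. Hence, uniformly in $M$ and the partition,
$$J_T^*\le(1+o_\theta(1))\,\frac{T\sqrt{2/\theta}}{L\tau}\sum_{i\le L}\frac1i+o(T).\tag{10}$$

**Reduction to independent labels.** Stop the competing policy from polling after $\lceil T^2\rceil$ polls. Its original expected cost is $O(T)$, so by Markov's inequality this adds only $O(1)$. Its realized cost is now bounded independently of $M$.

For fixed $T$, the probability that some state is drawn twice tends to zero as $M\to\infty$. Given no repetition, and averaged over the partition, the labels are a uniform sample without replacement, independent of the redraw times. Up to a vanishing change in expected cost, we may therefore take the labels to be independent, uniform, and independent of the redraw times. Let $J$ be the expected cost in this model.

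**The uninformed cost.** The hazard rate $z=-F'/F$ is non-increasing, because $F$ is a mixture of exponentials. It lies in $[\theta,\theta L^2]$.

Condition on the seed and the entire source path up to the start of a gap. Let $a$ be the time since the last redraw, and let $d$ be the length of the gap, truncated at $T$. After a redraw, any estimate is correct with probability $1/M$. The expected wrong time in the gap is thus at least $V_a(d)-d/M$, where
$$V_a(d)=\int_0^d\Big(1-\frac{F(a+s)}{F(a)}\Big)ds\ge z(a)\int_0^d\frac{1-e^{-\theta L^2s}}{\theta L^2}\,ds.$$
The inequality holds because $(1-e^{-\lambda s})/\lambda$ decreases in $\lambda$.

Uniformly in $a$ and $d$,
$$1+V_a(d)\ge(1-o_\theta(1))\sqrt{2z(a)}\,d.$$
For $d\le\theta^{-3/4}$, this follows from $V_a(d)\ge(1-o_\theta(1))z(a)d^2/2$ and the arithmetic–geometric mean inequality. For larger $d$, monotonicity of $V_a(d)/d$ gives $V_a(d)/d\ge\theta^{1/4}/3\ge L\sqrt{2\theta}$ when $\theta$ is small.

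Let $\alpha_t$ be the time since the last redraw. The expected integral of $\sqrt{2z(\alpha_t)}$ over the gap is at most
$$\sqrt{2z(a)}\,d+L\sqrt{2\theta}\,V_a(d)\le(1+o_\theta(1))(1+V_a(d)).$$
Summing over gaps and applying renewal reward gives
$$(1+o_\theta(1))\Big(J+1+\frac TM\Big)\ge\frac T\tau\int_0^\infty\sqrt{-2FF'}\,dt-o(T).\tag{11}$$
This square-root functional is the one that arises in Keller's continuum approximation for inspection schedules [12].

**The limit.** Combining (2), (10) and (11), and rescaling time by $\theta$, we obtain
$$\rho\sum_{i\le L}\frac1i\ge\int_0^\infty\Big(\sum_{i\le L}e^{-i^2t}\Big)^{1/2}\Big(\sum_{i\le L}i^2e^{-i^2t}\Big)^{1/2}dt.$$
Restrict the integral to $K/L^2\le t\le1/K$. Compare the two sums with Gaussian integrals, using mesh $\sqrt t$. They equal $\sqrt\pi/(2t^{1/2})$ and $\sqrt\pi/(4t^{3/2})$, up to factors that tend to $1$ uniformly as $K\to\infty$. The right side is therefore at least
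$$(1-o_K(1))\sqrt{\pi/8}\,(2\ln L-2\ln K).$$
Divide by $\ln L$, let $L\to\infty$, and then let $K\to\infty$. This gives $\rho\ge\sqrt{\pi/2}$.

### G. Proof of Theorem 4

Suppose (2) holds, with $g\ge0$, and let $k=\lceil2g(T)\rceil+1=o(T)$. The event $\{N_T\le k\}$ is determined by the seed, $X_0$ and the first $k$ samples.

For each $T$, we construct a source driven in part by a rate-one Poisson process. With probability at least $1/3$, both of the following will hold:

- $N_T\le k$;
- throughout $[0,T)$, whenever a Poisson point has occurred since the latest sample, the age is at least the time since the first such point.

**AoS.** A source fixed in state $1$ has $J_T^*=0$. By Markov's inequality, $\Pr(N_T\le k)\ge1/2$ when all samples equal $1$.

Now start a two-state source in state $1$. Flip its state at each Poisson point, and add transitions from $2$ to $1$ at rate $K$. As $K\to\infty$, the first $k$ samples all equal $1$ with probability tending to one. The second property always holds, so a large $K$ suffices.

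**AoII.** First start the source uniformly and redraw it uniformly from all $M$ states at rate $K$. Never polling costs at most $TM/K$. As $K\to\infty$, the samples become independent and uniform, since every gap has positive length. Hence $\Pr(N_T\le k)\ge1/2$ under independent uniform samples.

Now take $M=B^2$, and partition the states at random into $B$ blocks of size $B$. Start uniformly. Redraw the state uniformly from all states at each Poisson point, and uniformly within its block at rate $K$.

As $K\to\infty$, the chance of a repetition among $X_0$ and the first $k$ samples is $O(k^2/B)$. By symmetry of the partition, each newly sampled state has a uniform unused label. These samples, jointly with the seed, are thus within $O(k^2/B)$ in total variation of independent uniform samples.

The second property holds unless some block is drawn twice, which has probability $O((T+1)^2/B)$. Choose $B$ large and then $K$ large. Some partition then gives the required source. Both generators used here are symmetric.

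**The contradiction.** Fix $a\ge1$, and cut $[0,T)$ into intervals of length $2a$. With probability tending to one as $T\to\infty$, at least half of them have a Poisson point in their first half.

When the two properties also hold, all but $k$ of those intervals contain no poll. Each such interval contributes at least $a^2/2$ to the integrated age. Hence
$$J_T\ge\Big(\frac13-o(1)\Big)\Big(\frac T{4a}-k-1\Big)\frac{a^2}2=\Big(\frac a{24}-o(1)\Big)T.$$
Polling at unit intervals shows that $J_T^*\le2T$. Since $a$ is arbitrary, this contradicts (2).
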